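# What Distance-Based Feature Weighting Can Find in High-Dimensional Small Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— Relief, FREL, and their iterated and ensemble versions weight features through distances between samples, with the aim of finding interacting features without a search over subsets. This paper determines which features any algorithm of this kind can find. Let the label depend on a fixed number of $d$ independent, identically distributed features. Let the algorithm compute $T$ adaptively weighted, slightly jittered distance matrices on the same $n$ samples, with any loss and neighbor rule. Up to factors $d^{o(1)}$, there are exactly three phases. If $Tn^2\ll d$, it can find only the features that are reachable one at a time. If $Tn\ll d\ll Tn^2$, it can find only those reachable two at a time. If $Tn\gg d$, it can find all relevant features. Every other relevant feature receives an asymptotically uniform rank, as noise does. The first boundary also holds without jitter, and a simple hit/miss ensemble is optimal in the first two phases.**

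***Index Terms*— Ensemble, feature interaction, feature weighting, lower bound, Relief, sample complexity.**

## I. Introduction

In microarray and genetic association studies, the number $d$ of features far exceeds the number $n$ of samples. A univariate filter copes with such high dimensionality small sample size (HDSSS) problems, but it misses features that matter only jointly. A search over subsets of size $k$ finds them from $O(\log d)$ samples, but it visits about $d^k$ subsets.

Relief [1], [2] offers a third way, by comparing each sample with its nearest hit and nearest miss. Each feature is scored separately, yet the score responds to interactions because all features take part in choosing the neighbors. Later algorithms feed the weights back into the distance [3], [4] or combine runs on feature subsets [5]. Li *et al.* [6] gathered margin-based algorithms into the framework of feature weighting as regularized energy-based learning (FREL). They added an ensemble over subsamples and studied how far the weights move when one sample is removed.

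Stability is sought so that the same true markers are reported from every sample. A perturbation bound, however, does not say whether a marker is reported at all. We therefore ask which relevant features this whole family can find when $n\ll d$, and whether a better loss, more iterations, or a larger ensemble changes the answer.

Earlier work treats particular algorithms. The classical analysis of Relief keeps $d$ fixed [2]. Sun *et al.* [4] argue for logarithmic sample complexity through a generalization bound, which does not decide whether their iteration reaches the relevant features. Benchmarks report successes on low-order interactions and failures on higher-order ones [7], [8]. The closest guarantees are those of Liu and Ruan [9] (see also [10]), who use a kernel objective in a weighted distance. Their sufficient sample size is logarithmic in $d$ for hierarchical interactions and polynomial for pure ones.

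For neural networks and statistical queries, the difficulty of a sparse target is measured by its *leap* [11], [12], a notion that we borrow. Those lower bounds rely on fresh samples or inexact sample averages, and do not cover pairwise statistics computed repeatedly on one small sample. Data reuse has been handled for greedy trees [13]. To our knowledge, no lower bound was available for distance-based weighting as a class.

This paper proves such bounds, together with matching algorithms. They show that, with $d^{o(1)}$ iterations and ensemble members, a pure two-way interaction costs about $\sqrt d$ samples, and a pure three-way interaction is out of reach whenever $n\le d^{1-\Omega(1)}$. Section II defines the class and presents an ensemble algorithm. Section III states the lower and upper bounds, and Section IV combines them into a phase diagram. Section V concludes, and the proofs are in the appendices.

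## II. Distance-Based Feature Weighting

### A. Data Model and Reachable Features

The features $X_1,\dots,X_d$ are independent with a common nondegenerate law $\mu$ on $[0,1]$, which may be discrete or continuous. The label $Y\in\{-1,1\}$ satisfies

$$\mathbb E[Y\mid X]=f(X_{\pi(1)},\dots,X_{\pi(k)}), \tag{1}$$

where the injection $\pi:[k]\to[d]$ is unknown. Put $S=\pi([k])$. We keep $k$, $\mu$, and $f$ fixed as $d$ grows, and assume $d\ge2k$ and $n\ge 2$. The upper bounds hold for every $\pi$. In the lower bounds, $\pi$ is uniformly random.

The training set consists of $n$ independent samples $(x_i,y_i)$. We write $y$ for the label vector and $\xi_l=(x_{1l},\dots,x_{nl})$ for the column of feature $l$.

Let $f=\sum_{A\subseteq[k]}f_A$ be the Hoeffding (ANOVA) decomposition under $\mu^k$. Thus $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them. A nonempty $A$ is an *effect* if $f_A\ne0$. Every index in $[k]$ is assumed to belong to some effect.

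*Definition 1:* A set $U\subseteq[k]$ is *$q$-closed* if every effect $A$ with $|A\setminus U|\le q$ lies in $U$. Intersections of $q$-closed sets are $q$-closed, so there is a smallest one. We denote it by $U_q$ and call its elements *reachable $q$ at a time*.

One obtains $U_q$ by starting from the empty set and repeatedly absorbing an effect that has at most $q$ new indices. The least $q$ with $U_q=[k]$ is the leap of $f$ [11], [12].

### B. The Class of Algorithms

*Definition 2:* A *distance-based algorithm* with $T$ rounds and jitter $\sigma\in[0,1]$ proceeds as follows. In each round, every feature $l$ is given a real weight $w_l$. This weight is an arbitrary measurable function of $l$, the column $\xi_l$, the labels, a shared random seed, and all earlier replies. The reply consists of the distances

$$D_{ii'}=\sum_{l=1}^d w_l|x_{il}-x_{i'l}|+\sigma\|w\|_2\,(Z_0+Z_i+Z_{i'}+Z_{ii'}),\qquad i<i', \tag{2}$$

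and the total $\sum_lw_l+\sigma\|w\|_2Z'$. All the $Z$'s are fresh independent standard normal variables. After round $T$, the output weights are computed in the same way. We write $\operatorname{rank}(l)$ for the position of $l$ in decreasing order of output weight, with ties broken by index.

*Remark 1:* Relief and ReliefF use one round. In FREL, the energies of the nearest hit and miss are entries of the distance matrix. The $l$th partial derivative of the loss is determined by that matrix, the labels, and $\xi_l$. Hence a gradient or proximal step is one round, for any margin loss, with an L1 or L2 regularizer, and with or without a new neighbor search. The same holds for gradient steps on a kernel criterion built on a weighted distance. Normalizing constants and counts can be read from the total in additional rounds. Averaging the weights of $m$ runs on subsamples multiplies $T$ by $m$. What the definition excludes is the direct comparison of columns, as in an exhaustive search over pairs.

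*Remark 2:* For fixed weights, the distances themselves fluctuate by order $\|w\|_2$. Thus $\sigma$ is the size of the jitter relative to the natural spread of the distances. Its four terms are a common shift, one error for each endpoint, and one error for the pair.

### C. A Staged Ensemble

Let $n'=\lfloor n/2\rfloor$, and use $\tilde x_i=x_{n'+i}$ as a reference for sample $i\le n'$. For $i<i'\le n'$, put

$$e_l(i,i')=|x_{il}-\tilde x_{i'l}|+|\tilde x_{il}-x_{i'l}|-|\tilde x_{il}-\tilde x_{i'l}|-|x_{il}-x_{i'l}|. \tag{3}$$

Given a distance matrix $D$ with weights $w$, define

$$c_{ii'}=y_iy_{i'}\,e_l(i,i')\exp\big(-D_{ii'}+w_l|x_{il}-x_{i'l}|\big),\qquad 
W_l=\frac{\sum_{i<i'\le n'}c_{ii'}}{\big(\sum_{i<i'\le n'}c_{ii'}^2\big)^{1/2}}, \tag{4}$$

with $0/0=0$. This is a hit/miss score. A feature gains when it differs less than the reference on near hits, and more than the reference on near misses. Nearness is measured without the feature itself.

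**Algorithm 1** Staged Ensemble Weighting

*Step 1.* Input the data, an order $q$, a number $m\le d$ of blocks, and a number $K$ of stages. Put $p=\lceil d/m\rceil$ and $F=\emptyset$.

*Step 2.* Split the features into blocks $G_1,\dots,G_m$ of size at most $p$. For each $a$, obtain the matrix $D^a$ for the weights $p^{-1/2}\mathbf 1_{G_a}$.

*Step 3.* Repeat $K$ times:

(a) Obtain the matrix $D^F$ for the weights $\mathbf 1_F$.

(b) For every $\mathcal B\subseteq[m]$ with $|\mathcal B|\le q-1$, compute the scores (4) from $D^F+\sum_{a\in\mathcal B}D^a$ and the corresponding sum of weights.

(c) Add to $F$ every feature that has a score of at least $e(q+1)\log d$.

*Step 4.* Output the weights $\mathbf 1_F$.

Whether $l$ belongs to $F$ is determined by $\xi_l$, the labels, and the replies. Algorithm 1 therefore satisfies Definition 2 with $T=m+K$. For $m=1$ it takes $O(Kn^2d)$ operations. Exponential neighbor weights come from [3], staged selection with such a kernel from [9], and feature blocks from [5]. The contrast (3) is that of kernel two-sample tests [14].

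## III. Sample Size Analysis

### A. Limits of All Distance-Based Algorithms

*Theorem 1:* Let $\sigma>0$, and put

$$\Lambda_1=\frac{Tn^2}{\sigma^2d},\qquad \Lambda_2=\frac{Tn}{\sigma^2d}.$$

Let $q\in\{1,2\}$ and $j\in[k]\setminus U_q$. For every distance-based algorithm and every $s\in[d]$,

$$\Big|\,\mathbb P\big(\operatorname{rank}(\pi(j))\le s\big)-\frac sd\,\Big|\le C\Lambda_q^{1/3}, \tag{5}$$

where $C$ depends only on $k$.

*Proof:* See Appendix A.

*Remark 3:* The algorithm may know $\mu$ and $f$ and use unlimited computation. The proof applies unchanged if $|x-x'|$ in (2) is replaced by any fixed symmetric dissimilarity with values in $[0,1]$, such as the squared difference.

*Remark 4:* The two thresholds arise as follows. A typical feature carries a fraction $1/d$ of $\|w\|_2^2$, so it leaves only a faint pattern in the distance matrix. In a two-way interaction, one feature and the labels predict the pattern of the other, which can then be tested on $n^2$ entries. In a three-way interaction, they predict nothing about either partner. The pattern sought is then unknown, and the effective size drops from $n^2$ to $n$. We adapt the second moment method for spiked matrices [15]. Truncated likelihood ratios were used for adaptive matrix queries in [16].

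### B. Limits in Exact Arithmetic

The first threshold needs neither jitter nor distances.

*Definition 3:* A *pooling algorithm* with $Q\ge1$ sums and range $M\ge d$ has $Q$ steps. In each step, every feature $l$ computes an integer in $[-M,M]$ from $l$, $\xi_l$, the labels, a shared seed, and the earlier totals. The exact total over the features is then published. The output weights are integers of the same kind.

*Theorem 2:* For every pooling algorithm and every $j\in[k]\setminus U_1$, inequality (5) holds with $\Lambda_q$ replaced by $\Lambda_0=Q(\log M)^2/d$.

*Proof:* See Appendix B.

*Remark 5:* In fixed-point arithmetic, a round without jitter consists of $O(n^2)$ sums. So does a full pass of the sample-by-sample algorithm in [6]. With $d^{o(1)}$ passes and bits of precision, these algorithms need $n\ge d^{1/2-o(1)}$ to find any feature outside $U_1$. The theorem also covers multi-epoch gradient training of a neural network of any depth, with features scored by their first-layer weights. There each step needs $n$ sums per first-layer unit. The proof uses the information method of communication complexity [17]. Communication arguments were applied to the expressive power of transformers in [18].

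### C. Guarantee for the Staged Ensemble

*Theorem 3:* Fix $q\ge1$ and $K\ge k$. There is a constant $C=C(\mu,f,q,K)$ such that, for all $\sigma\in[0,1]$ and $1\le m\le d$, the condition

$$n\ge C\,\lceil d/m\rceil^{(q-1)/2}\log d \tag{6}$$

implies that Algorithm 1 ends with $\pi(U_q)\subseteq F\subseteq S$, with probability at least $1-C/\log d$.

*Proof:* See Appendix C.

*Remark 6:* For $q=1$, logarithmically many samples suffice. For $q=2$ and $q=3$, condition (6) matches Theorem 1 up to one factor $\log d$, for fixed $\sigma>0$ and every number of blocks.

### D. Interactions of Higher Order

The next theorem shows that the class has no third barrier.

*Theorem 4:* Fix $L\ge1$, and let $1\le m\le d$, $p=\lceil d/m\rceil$, and $\sigma\in[0,1]$. If $n\ge p\log^2d$, then a distance-based algorithm with $O(mp^{1/L}\log d)$ rounds outputs $\mathbf 1_S$ with probability tending to one. The algorithm and the implied constant may depend on $\mu$, $f$, and the integer $L$.

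*Proof:* See Appendix D.

*Remark 7:* This algorithm decodes part of the data from the distances and then searches exhaustively. Its only purpose is to show that the lower bound cannot be raised.

## IV. Phase Diagram for HDSSS Problems

### A. The Three Phases

*Corollary 1:* Fix $a,b>0$. Let $n=\lceil d^a\rceil$, $T=\lceil d^b\rceil$, and $d^{-o(1)}\le\sigma\le1$. Put

$$U^\star=\begin{cases}U_1,&2a+b<1,\\ U_2,&a+b<1<2a+b,\\ [k],&a+b>1.\end{cases}$$

As $d\to\infty$, some distance-based algorithm ranks all of $\pi(U^\star)$ among the top $k$ features with probability tending to one. Under every distance-based algorithm, and for each $j\notin U^\star$, the ratio $\operatorname{rank}(\pi(j))/d$ converges in law to the uniform distribution on $[0,1]$.

*Proof:* The second claim is Theorem 1. For the first claim in the first two phases, use Theorem 3 with $(q,m)=(1,1)$ and $(q,m)=(2,T-k)$, taking $K=k$. In the third phase, choose $b'$ with $\max(0,1-a)<b'<\min(b,1)$. Then use Theorem 4 with $m=\lfloor d^{b'}\rfloor$ and $1/L<b-b'$. ∎

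For example, take uniform binary features and write $u_l=2X_{\pi(l)}-1$. The sample sizes for finding all relevant features are as follows, the last two up to a logarithmic factor.

| $f$ | Leap | Sample size |
|---|---|---|
| $(u_1+u_1u_2+u_1u_2u_3)/3$ | 1 | $O(\log d)$ |
| $u_1u_2$ | 2 | $\sqrt{d/T}$ |
| $u_1u_2u_3$ | 3 | $d/T$ |

### B. Consequences for Ensembles and Stability

An ensemble of $m$ members can lower the first threshold by at most a factor $\sqrt m$, and the second by at most a factor $m$. Algorithm 1 attains both gains by splitting the features.

In the first two phases, Theorems 1 and 3 together show that Algorithm 1 returns exactly $\pi(U^\star)$ with probability tending to one. It therefore returns the same list on independent samples, and on any fixed number of the 90% subsamples used to measure stability in [6]. No algorithm in the class can place another relevant feature in a list of length $o(d)$ with nonvanishing probability. Thus $\pi(U^\star)$ is the largest set of true markers that distance-based weighting can report reproducibly.

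## V. Conclusion

We have determined which relevant features distance-based weighting can find, for every target function and all polynomial sample sizes and round counts off the two boundary lines. The answer depends on the target only through $U_1$ and $U_2$. No choice of loss, neighbor rule, or ensemble within the class enlarges it. The results assume independent features and a fixed number of relevant ones. The second boundary is proved only under the jitter in (2), and its exact-arithmetic version remains open.

## Appendix A: Proof of Theorem 1

In this appendix and the next, constants depend only on $k$. Put $U=U_q$. Call $H=\pi([k]\setminus U)$ the set of *hidden* features, and put $O=[d]\setminus H$. Let $\mathbb P_0$ be the law obtained from $\mathbb P$ by replacing the hidden columns with independent draws from $\mu^n$, keeping the labels.

*Lemma 1:* Given $\pi$, let $J\subseteq H$ with $|J|\le q$. Then $(y,\xi_O,\xi_J)$ has the same law under $\mathbb P$ and $\mathbb P_0$.

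*Proof:* The mean $\mathbb E[Y\mid X_O,X_J]$ is the sum of the $f_A$ with $\pi(A)\subseteq O\cup J$. Every effect in this sum has $|A\setminus U|\le q$, so it lies in $U$. Since $Y$ is binary, $X_J$ is independent of $(X_O,Y)$. ∎

Under $\mathbb P_0$, given $\pi|_U$, the whole run is independent of the hidden positions. Each of them is uniform over the $d-|U|$ remaining positions. Hence

$$\mathbb P_0\big(\operatorname{rank}(\pi(j))\le s\big)=s/d+O(1/d). \tag{7}$$

*Lemma 2:* Let $V_1,\dots,V_n$ be independent. Suppose that $h_{ii'}(V_i,V_{i'})$ has mean zero in each argument when the other is fixed, and that $|h_{ii'}|\le b_{ii'}$. Then, for $r\ge2$,

$$\Big\|\sum_{i<i'}h_{ii'}\Big\|_r\le(r-1)\Big(\sum_{i<i'}b_{ii'}^2\Big)^{1/2}.$$

*Proof:* Martingale differences satisfy $\|\sum_i\Delta_i\|_r^2\le(r-1)\sum_i\|\Delta_i\|_r^2$ for $r\ge2$ [19]. Apply this to $\Delta_{i'}=\sum_{i<i'}h_{ii'}$, and again to each $\Delta_{i'}$ given $V_{i'}$. ∎

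We now prove the theorem. We may assume $\Lambda_q\le1$. Put $n_1=n^2$, $n_2=n$, and

$$\varepsilon=(T/d)\Lambda_q^{-1/3},\qquad\text{so that}\qquad \varepsilon n_q/\sigma^2=\Lambda_q^{2/3}\quad\text{and}\quad\varepsilon\le1.$$

*Step 1: A finer reply.* Write $|x-x'|=c+g(x)+g(x')+h(x,x')$, where $g$ and $h$ have $\mu$-mean zero in each argument. Then $|c|,|g|\le1$ and $|h|\le2$. For a column $\xi=(x_i)$, let

$$\Phi(\xi)=\big(1,\ c,\ (g(x_i))_i,\ (h(x_i,x_{i'}))_{i<i'}\big)\in\mathbb R^N,\qquad N\le2n^2.$$

The reply of round $t$ is a linear function of

$$R_t=\sum_lw_{t,l}\Phi(\xi_l)+\sigma\|w_t\|_2\,\mathbf Z_t, \tag{8}$$

where $\mathbf Z_t$ is standard normal in $\mathbb R^N$. We may therefore let the algorithm see $R_t$.

For any two columns, $|\langle\Phi(\xi),\Phi(\xi')\rangle|\le8n^2$. If $\xi$ and $\xi'$ are independent with law $\mu^n$, apply Lemma 2 to the products of the $h$ coordinates. The other coordinates contribute at most $n+2$, so $\|\langle\Phi(\xi),\Phi(\xi')\rangle\|_r\le5rn$ for every integer $r\ge1$. Expanding the exponential gives

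$$\mathbb E\exp\big(\lambda|\langle\Phi(\xi),\Phi(\xi')\rangle|\big)\le1+10e\lambda n\qquad\text{if }0\le 10e\lambda n\le1. \tag{9}$$

*Step 2: Clipping the hidden weights.* Fix $\pi$. Put $\rho_t^2=\sum_{l\in O}w_{t,l}^2$. For $l\in H$, define its load and its clipped weight by

$$L_{t,l}=\sum_{u\le t}w_{u,l}^2/\rho_u^2,\qquad \bar w_{t,l}=w_{t,l}\mathbf 1\{L_{t,l}\le\varepsilon\},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Along every sequence of replies,

$$\sum_t\bar w_{t,l}^2/\rho_t^2\le\varepsilon. \tag{10}$$

We compare several runs. In each of them, the algorithm's own rules compute the weights from the replies of that run.

In the *clipped run*, the hidden weights in (8), including those in the norm, are replaced by the clipped weights. Let $B_l=\{L_{T,l}>\varepsilon\}$ and $B=\bigcup_{l\in H}B_l$. Drive the real and clipped runs with the same Gaussians. They agree until some load first exceeds $\varepsilon$. Hence $B$ occurs in both or in neither, and outside $B$ they coincide.

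For $J\subseteq H$, the *$J$-run* has replies

$$R_t=\sum_{l\in O}w_{t,l}\Phi(\xi_l)+\sum_{l\in J}\bar w_{t,l}\Phi(\xi_l)+\sigma\rho_t\mathbf Z_t.$$

Given the data and the past, the replies of the clipped run and the $H$-run have the same mean. Both vanish if $\rho_t=0$. Otherwise their variances have ratio $1+\eta_t$, where $\eta_t\ge0$ and $\sum_t\eta_t\le k\varepsilon$ by (10). The Kullback–Leibler divergence of round $t$ is

$$\tfrac N2\big(\eta_t-\log(1+\eta_t)\big)\le N\eta_t^2/4.$$

By the chain rule and Pinsker's inequality, these two runs are within total variation $nk\varepsilon/2=O(\Lambda_q^{1/3})$, under both $\mathbb P$ and $\mathbb P_0$.

*Step 3: One hidden feature cannot detect the others.* Fix $l\in H$. Let its *view* consist of the seed, $y$, $\xi_O$, $\xi_l$, and the replies. We compare the view in the $H$-run with the view in the $\{l\}$-run.

Condition on the seed, $y$, $\xi_O$, and $\xi_l$. Let $\zeta$ be the collection of the other hidden columns. Given $\zeta$, the $H$-run is the $\{l\}$-run with $\mathbf Z_t$ shifted by the predictable vector

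$$v_t(\zeta)=\sum_{u\in H\setminus\{l\}}\frac{\bar w_{t,u}}{\sigma\rho_t}\Phi(\xi_u).$$

The likelihood ratio of the replies is therefore $\mathbb E_\zeta\,\mathcal M(v(\zeta))$, where

$$\mathcal M(v)=\exp\sum_t\big(\langle v_t,\mathbf Z_t\rangle-\|v_t\|_2^2/2\big).$$

Let $\zeta'=(\xi'_u)$ be a conditionally independent copy of $\zeta$, and put $v'=v(\zeta')$. Then

$$\mathcal M(v)\mathcal M(v')=\mathcal M(v+v')\exp\sum_t\langle v_t,v_t'\rangle .$$

By (10) and the Cauchy–Schwarz inequality in $t$,

$$\sum_t\langle v_t,v'_t\rangle\le\frac{\varepsilon}{\sigma^2}\sum_{u,u'\in H\setminus\{l\}}|\langle\Phi(\xi_u),\Phi(\xi'_{u'})\rangle|.$$

The right side does not involve the replies, and $\mathcal M(v+v')$ has mean one in the $\{l\}$-run. Hölder's inequality thus bounds the chi-square divergence between the two runs:

$$1+\chi^2\le\max_{u,u'}\ \mathbb E\exp\Big(\frac{k^2\varepsilon}{\sigma^2}|\langle\Phi(\xi_u),\Phi(\xi'_{u'})\rangle|\Big). \tag{11}$$

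For $q=1$, bound the inner product by $8n^2$. For $q=2$, Lemma 1 applied to $\{l,u\}$ and $\{l,u'\}$ shows that $\xi_u$ and $\xi'_{u'}$ each have conditional law $\mu^n$. They are conditionally independent, so (9) applies. In both cases, $\chi^2=O(\varepsilon n_q/\sigma^2)=O(\Lambda_q^{2/3})$ once $\Lambda_q$ is below a small constant. The total variation is then $O(\Lambda_q^{1/3})$, a bound that is trivial for larger $\Lambda_q$. The same argument applies under $\mathbb P_0$.

By Lemma 1, the view in the $\{l\}$-run has the same law under $\mathbb P$ and $\mathbb P_0$. Combining this with Step 2, we conclude that *in the clipped run, the laws of the view of $l$ under $\mathbb P$ and $\mathbb P_0$ are within total variation $O(\Lambda_q^{1/3})$.*

*Step 4: Clipping is rare.* Now average over $\pi$. In the real run under $\mathbb P_0$, the independence of the hidden positions gives

$$\mathbb E_0\sum_{t\le T}\sum_{l\in H}\frac{w_{t,l}^2}{\|w_t\|_2^2}\le\frac{kT}{d-k}.$$

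If the double sum is at most $\varepsilon/2$, then $\rho_t^2\ge\|w_t\|_2^2/2$ for all $t$, and $B$ does not occur. Markov's inequality gives

$$\mathbb P_0(B)=O\big(T/(d\varepsilon)\big)=O(\Lambda_q^{1/3}).$$

Each $B_l$ is determined by the view of $l$. Step 3 and a union bound therefore give $\mathbb P(B)=O(\Lambda_q^{1/3})$ as well. Hence the conclusion of Step 3 also holds in the real run, on average over $\pi$.

Finally, take $l=\pi(j)$. Its rank within $O\cup\{l\}$ is determined by its view, and differs from its full rank by at most $k$. Together with (7) and $\Lambda_q\ge1/d$, this proves (5). ∎

## Appendix B: Proof of Theorem 2

Use the notation of Appendix A with $q=1$, and assume $\Lambda_0\le1$.

The integers $dw_l-l$, formed from the output weights, are distinct and order the features by rank. Append $O(\log M)$ counting sums that find the $s$th largest of them by bisection. The event $\operatorname{rank}(l)\le s$ is then determined by $\xi_l$, the labels, the seed, and the totals.

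Split the features into $G=\lceil\Lambda_0^{-1/3}\rceil$ fixed groups of nearly equal size. Let $\tau$ list the subtotal of every group in every step. It determines all the totals, and its entropy is $O(GQ\log^2M)$.

Condition on $\pi|_U$, the columns in $\pi(U)$, the labels, and the seed. Under $\mathbb P_0$, the remaining columns are independent with law $\mu^n$. Let $I_l$ be the mutual information between $\xi_l$ and $\tau$ under this conditional law. Independence gives

$$\sum_{l\notin\pi(U)}I_l=O(GQ\log^2M)=O(G\Lambda_0d). \tag{12}$$

Except with probability $O(1/G)$, the hidden features lie in distinct groups. Fix such positions. The event that $\tau$ takes a given value is an intersection of events, each depending on the columns of one group. After integrating out the irrelevant columns, its probability given $\xi_H$ therefore factorizes:

$$\mathbb P(\tau\mid\xi_H)=\mathbb P_0(\tau)\prod_{l\in H}\varphi_l,\qquad \varphi_l=\frac{\mathbb P_0(\tau\mid\xi_l)}{\mathbb P_0(\tau)}.$$

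Let $\nu$ be the conditional law of $\xi_H$ under $\mathbb P$. By Lemma 1, each column has marginal $\mu^n$ under $\nu$. In particular, values of $\tau$ that have $\mathbb P_0$-probability zero also have $\mathbb P$-probability zero.

Let $\mathbb Q$ be the product of the $\mathbb P_0$-law of $\tau$ and $\nu$. The total variation between $\mathbb Q$ and the $\mathbb P$-law of $(\tau,\xi_H)$ is

$$\mathbb E_{\mathbb Q}\Big(1-\prod_{l\in H}\varphi_l\Big)_+\le\sum_{l\in H}\mathbb E_{\mathbb Q}(1-\varphi_l)_+\le\sum_{l\in H}\sqrt{I_l/2}.$$

The last step is Pinsker's inequality, because the $l$th summand is the total variation between the laws of $(\tau,\xi_l)$ under $\mathbb Q$ and $\mathbb P_0$.

By the triangle inequality, the laws of $(\tau,\xi_{\pi(j)})$ under $\mathbb P$ and $\mathbb P_0$ are within $2\sum_{l\in H}\sqrt{I_l/2}$. Average over the hidden positions, using (12) and Jensen's inequality. The probabilities of $\operatorname{rank}(\pi(j))\le s$ under the two laws then differ by

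$$O\big(1/G+\sqrt{G\Lambda_0}\big)=O(\Lambda_0^{1/3}).$$

Equation (7) completes the proof. ∎

## Appendix C: Proof of Theorem 3

We may assume that $d$ is large. Identify $[k]$ with $S$ through $\pi$. Draw the Gaussians of all rounds in advance. The scores are then defined for every stage, every fixed $F\subseteq S$, and every $\mathcal B$. A union bound over the $2^k$ sets $F$ accounts for the reuse of the data.

Since $|x-x'|=\int_0^1(\mathbf 1\{x>u\}-\mathbf 1\{x'>u\})^2du$, we have

$$e_l(i,i')=2\int_0^1\Delta_u(i)\Delta_u(i')\,du,\qquad\Delta_u(i)=\mathbf 1\{x_{il}>u\}-\mathbf 1\{\tilde x_{il}>u\}. \tag{13}$$

*Step 1: Irrelevant features are not added.* Let $l\notin S$. The exponential factor in (4) does not involve column $l$. Swapping $x_{il}$ with $\tilde x_{il}$ preserves the law of the data. By (13), it changes the sign of every $c_{ii'}$ that involves $i$.

Thus $W_l$ is distributed as a mixture of Rademacher quadratic forms whose squared coefficients sum to at most one. Lemma 2 with $r=(q+1)\log d$ and Markov's inequality give

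$$\mathbb P(W_l\ge er)\le e^{-r}=d^{-q-1}.$$

There are at most $K2^kd(2d)^{q-1}$ such scores. Hence, with probability $1-O(1/d)$, no irrelevant feature is ever added.

*Step 2: A positive semidefinite kernel.* Fix a stage and a set $F\subseteq S$ that does not contain $U_q$. Then $F$ is not $q$-closed, so some effect $A$ has $1\le|A\setminus F|\le q$. Choose $j\in A\setminus F$. Let $\mathcal B$ consist of the blocks that meet $A\setminus(F\cup\{j\})$. The combined weights satisfy

$$0\le w_l\le2,\qquad\sum_{l\notin S}w_l^2\le q.$$

The combined jitter has the form $\bar\sigma(Z_0+Z_i+Z_{i'}+Z_{ii'})$ with $\bar\sigma^2\le k+q$.

Multiplying all $c_{ii'}$ by one positive number does not change $W_j$. Put $\beta(z)=e^{-\bar\sigma z-\bar\sigma^2/2}$ and $V_i=(x_i,y_i,\tilde x_{ij},Z_i)$. We may then take $c_{ii'}=\mathcal K(V_i,V_{i'})\beta(Z_{ii'})$, where

$$\mathcal K(V_i,V_{i'})=y_iy_{i'}\beta(Z_i)\beta(Z_{i'})\,e_j(i,i')\prod_{l\in S\setminus\{j\}}e^{-w_l|x_{il}-x_{i'l}|}\prod_{l\notin S}\frac{e^{-w_l|x_{il}-x_{i'l}|}}{\mathbb Ee^{-w_l|X_l-X_l'|}} .$$

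Here $X'$ is an independent copy of $X$. By Jensen's inequality and Hoeffding's lemma, the $l$th factor of the last product has fourth moment at most $e^{2w_l^2}$. Hence $\mathbb Ec_{ii'}^4=O(1)$.

By (13), $\mathcal K$ is a product of positive semidefinite kernels, so it is positive semidefinite. With $\psi_u(x)=\mathbf 1\{x>u\}-\mu((u,1])$, the mean $\theta=\mathbb Ec_{ii'}$ is

$$\theta=2\int_0^1\mathbb E\Big[f(X_S)f(X_S')\psi_u(X_j)\psi_u(X_j')\prod_{l\in S\setminus\{j\}}e^{-w_l|X_l-X_l'|}\Big]du. \tag{14}$$

*Step 3: The size of the mean.* Write $\succeq$ for the positive semidefinite order on kernels on $[0,1]$. We claim that

$$e^{-w|x-x'|}\succeq\min(w,1/w)\,e^{-|x-x'|}\quad(w>0),\qquad e^{-w|x-x'|}\succeq\tfrac12\quad(0\le w\le2). \tag{15}$$

The first relation follows by comparing the Fourier transforms $2w/(w^2+t^2)$ and $2/(1+t^2)$. For the second, let $\nu$ have mass $1/2$ at each of $0$ and $1$, and density $w/2$ in between. Then $\int e^{-w|x-x'|}\nu(dx')=1$ on $[0,1]$. For every finite signed measure $\eta$, the Cauchy–Schwarz inequality for this kernel gives

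$$\eta([0,1])^2\le(1+w/2)\iint e^{-w|x-x'|}\eta(dx)\eta(dx'),$$

which proves the claim.

In (14), apply the first relation to $l\in A\setminus\{j\}$ and the second to $l\in S\setminus A$. At most $q-1$ of the former have weight $p^{-1/2}$, and the others have weight in $[1,2]$. Products of positive semidefinite kernels preserve the order. Therefore

$$\theta\ge2^{-k}p^{-(q-1)/2}\theta_{A,j}, \tag{16}$$

where $\theta_{A,j}$ is (14) with weight one on $A\setminus\{j\}$ and zero elsewhere. It depends only on $\mu$, $f$, $A$, and $j$.

We show that $\theta_{A,j}>0$. The Fourier transform of the kernel is everywhere positive. If $\theta_{A,j}=0$, it follows that $\mathbb E[f\psi_u(X_j)\mid X_{A\setminus\{j\}}]=0$ for almost every $u$. These $\psi_u$ span a dense subspace of the mean-zero functions in $L^2(\mu)$, because a signed measure is determined by its distribution function. Then $f$ is orthogonal to $f_A$, which contradicts $f_A\ne0$.

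*Step 4: Fluctuations.* View $\mathcal K$ as a positive operator on $L^2$ of the law of $V_1$. Its norm is at most $(\mathbb E\mathcal K^2)^{1/2}=O(1)$. Hence

$$\mathbb E[c_{12}c_{13}]=\|\mathcal K1\|^2\le\|\mathcal K\|\,\langle1,\mathcal K1\rangle=O(\theta).$$

The average of the $c_{ii'}$ therefore has variance $O(\theta/n+1/n^2)$. By the fourth moment bound, the average of the $c_{ii'}^2$ has mean $O(1)$ and variance $O(1/n)$.

By (6) and (16), $n\theta$ exceeds any prescribed multiple of $\log d$ when $C$ is large. Chebyshev's inequality now shows that, with probability $1-O(1/\log d)$, the first average is at least $\theta/2$ and the second is $O(1)$. On this event, $W_j$ is at least a constant times $n\theta$, which exceeds the threshold.

Take a union bound over the stages and the sets $F$. Every stage that starts without all of $U_q$ then adds an element of $S$, and no stage adds anything else. Since $K\ge k$, the theorem follows. ∎

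## Appendix D: Proof of Theorem 4

Discard samples so that $n=\lceil p\log^2d\rceil$. We first show how all features of a block of size at most $p$ can publish one bit each, using $L\lceil p^{1/L}\rceil$ rounds in total.

*Step 1: Near orthogonality.* Regard $\psi(x)=(\psi_u(x))_u$ as an element of $L^2[0,1]$. Then $\|\psi(x)\|\le1$ and $|x-x'|=\|\psi(x)-\psi(x')\|^2$. Let $\lambda\in(0,1]$ be the norm of its covariance operator. For a block $G$, put $\Gamma_i=(\psi(x_{il}))_{l\in G}$. This vector has mean zero, and its covariance $\Sigma$ is block diagonal, with one block of norm $\lambda$ for each feature.

We use the following inequality [20]. If $V_i$ are i.i.d. vectors with $\|V_i\|^2\le R$ and $\|\mathbb EV_1V_1^*\|\le1$, then

$$\mathbb P\Big(\Big\|\frac1n\sum_iV_iV_i^*-\mathbb EV_1V_1^*\Big\|>t\Big)\le4n^2\exp\Big(-\frac{nt^2}{16R+8Rt}\Big).$$

The bound does not involve the dimension, so it extends to separable Hilbert spaces by projection. Apply it to $V_i=(1,\Gamma_i)$, with $R=p+1$ and $t=(\log d)^{-1/4}$. Let $\Psi$ be the operator whose rows are $(\Gamma_i-\bar\Gamma)/\sqrt n$, where $\bar\Gamma$ is the sample mean. With probability tending to one,

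$$\|\Psi^*\Psi-\Sigma\|=o(1)\quad\text{for all blocks.} \tag{17}$$

For $J\subseteq G$, let $D^J$ be the reply to the weights $\mathbf 1_J$, written as a symmetric matrix with zero diagonal. Let $\Pi$ be the centering projection on $\mathbb R^n$, and let $P_J$ be the projection onto the features in $J$. Then, in operator norm,

$$-\frac1{2n}\Pi D^J\Pi=\Psi P_J\Psi^*+o(1). \tag{18}$$

Indeed, the identity is exact without jitter. Centering removes the terms $Z_0+Z_i+Z_{i'}$, apart from a diagonal matrix. That matrix and the Gaussian matrix $(Z_{ii'})$ have norm $O(\sqrt n)$, except with probability $e^{-\Omega(n)}$. The error in (18) is thus $O(\sqrt{p/n})$, simultaneously over polynomially many rounds. This remains true when $J$ depends on the data.

*Step 2: Publishing one bit.* Give the features of $G$ distinct addresses of $L$ digits in base $\lceil p^{1/L}\rceil$. Let $J$ be the set of features whose bit is one. For each digit position and each digit value, query the members of $J$ that have this digit.

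To read the bit of $l$, multiply the $L$ matrices (18) that correspond to its address. The projections commute with $\Sigma$. By (17), the product is therefore

$$\Psi\,\Sigma^{L-1}P_{J\cap\{l\}}\Psi^*+o(1).$$

Its norm is $\lambda^L\mathbf 1\{l\in J\}+o(1)$. Comparing it with $\lambda^L/2$ recovers the bit.

*Step 3: Search.* Choose a dyadic partition of $[0,1]$, and let $\bar f$ be the conditional mean of $f$ given the cells of its arguments. As the partition is refined, $\bar f\to f$ in $L^2$. Hence, for some fixed partition, $\bar f$ still depends on all $k$ arguments.

Let every feature publish the cells of its first $C'\log d$ entries. This takes $O(mp^{1/L}\log d)$ rounds. Choose the placement of $\bar f$ with the least squared error on these samples.

A placement whose range differs from $S$ omits a variable on which the true placement depends. Its excess risk is therefore positive. It is bounded below by a constant, since two placements can overlap in only finitely many ways. For large $C'$, Hoeffding's inequality and a union bound over at most $d^k$ placements show that the chosen range is $S$ with probability tending to one. This range is a function of the labels and the replies, so its indicator is an admissible output. ∎
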